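# On Recovering a Sublinear Preferential Attachment Function from the Path of One Empirical Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a preferential attachment tree, the empirical estimator at degree two converges to the normalized preference for that degree. We show that its path determines the preference for every other degree as well, provided that the attachment function satisfies $f(k)=o(k)$ or is eventually affine. Observing the path amounts to following the numbers of vertices of degrees one and two. From these data up to time $n$ we construct, for each fixed $k$ and $\varepsilon>0$, an estimator of the normalized value of $f(k)$ whose error is almost surely eventually at most $(\log n)^{-1/2+\varepsilon}$. For $k\ge3$ the exponent $1/2$ cannot be improved on this class.

**MSC 2010 subject classifications:** Primary 62G20; secondary 05C80, 60J80.

**Keywords and phrases:** Preferential attachment, censored degrees, rate of convergence, branching process.

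## 1. Introduction

Preferential attachment, popularized by [3], describes a growing network in which the chance of receiving a new link depends on the current degree. The statistical problem is to learn this dependence from the network.

We work with trees. At time $1$ there is a single root, and the degree of a vertex is one plus its number of children. Let $N_k(n)$ and $N_{>k}(n)$ count the vertices of degree $k$ and of degree above $k$ at time $n$. Vertex $n+1$ becomes the child of a given vertex of degree $k$ with probability $f_k/S_n$. Here $f_k=f(k)>0$ is the attachment function and $S_n=\sum_kf_kN_k(n)$ is the total preference. Our standing assumption is:

**(A)** Either $f_k/k\to0$, or $f_k=a+bk$ for all large $k$, where $b>0$.

Monotonicity is not required. The tree embeds in a branching process with a Malthusian parameter $\lambda$, see [12], and $r_k=f_k/\lambda$ does not depend on the scale of $f$. Gao, van der Vaart, Castro and van der Hofstad [6] proved that the empirical estimator $\hat r_k(n)=N_{>k}(n)/N_k(n)$ tends to $r_k$ almost surely.

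Each of these estimators is built for one number. We ask what else it reveals on the way to its limit: *does the path of $\hat r_2$ say anything about $r_k$ for $k>2$?* This path records whether each new vertex chose a leaf, a vertex of degree two, or something else, so all higher degrees are censored. The limiting frequencies of the three outcomes are functions of $r_1$ and $r_2$ alone.

Nevertheless, under (A) the path determines $f$ up to scale. Theorem 6 estimates every fixed $r_k$ at the rate $(\log n)^{-1/2+\varepsilon}$, pointwise in $f$. Theorem 11 shows that the exponent $1/2$ is optimal for $k\ge 3$, already within a one-parameter family of eventually affine functions. It remains optimal if the counts of all degrees below $k$ are observed.

The estimator of [6], and the snapshot method of [11], use vertices of degree $k$ to learn $f_k$. The likelihood methods of [5] use the uncensored degrees and a parametric model. The closest work we know concerns population counts. In [10] the parameters of a Gamma lifetime law in a Bellman–Harris process are recovered from the growth and fluctuations of the population size. In [2] a moment method estimates the parameters of an age-dependent branching model from aggregate counts.

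We share with these papers the idea that fluctuations reveal hidden structure. Here the unknown is infinite-dimensional, there is one trajectory, and the continuous time of the branching process is not observed. Moreover, the fluctuations of a general branching process can be dominated by complex roots of the Malthusian equation [7]. We make no assumption on these roots and do not estimate them.

Section 2 collects what we need about the branching process. Section 3 constructs the estimator and proves its rate. Section 4 proves the lower bound and ends with an open question.

## 2. Tools from branching processes

In Sections 2 and 3 we scale $f$ so that $f_1=1$. We put $w_j=j$ in the first case of (A) and $w_j=1$ in the second.

### 2.1. Laplace transforms

In the continuous time tree $\Upsilon(t)$, each vertex of degree $j$ gives birth at rate $f_j$. Its jump chain is the discrete tree. The future births of a vertex of degree $j$ have an intensity with Laplace transform

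$$R_j(z)=\sum_{m\ge j}\prod_{i=j}^m\frac{f_i}{z+f_i}.$$

We write $\rho=R_1$, so that $\lambda$ is the positive solution of $\rho(\lambda)=1$. The recursion $(z+f_j)R_j=f_j(1+R_{j+1})$ gives

$$H_j(z):=\frac{zR_j(z)}{f_j}=1+R_{j+1}(z)-R_j(z).\tag{1}$$

**Lemma 1.** *Under (A) the parameter $\lambda$ exists. There are constants $\Lambda\ge3\lambda$ and $c_0$ such that all $R_j$ extend analytically to*

$$\mathcal D=\{z:\operatorname{Re}z\ge\lambda/4,\ |z|\ge\Lambda\},$$

*where they satisfy (1), $|H_j|\le c_0w_j$ and $|\rho|\le1/2$.*

*Proof.* Suppose that $f$ is affine with slope $b$ from $j_0$ on. Then

$$R_j(z)=\frac{f_j}{z-b},\qquad j\ge j_0,\quad\operatorname{Re}z>b.\tag{2}$$

Indeed, the right side satisfies the recursion, and iterating it up to index $m$ leaves a remainder $O(m^{1-\operatorname{Re}z/b})$. Hence $\rho$ decreases from $\infty$ to $0$ on $(b,\infty)$, and $\lambda>b$. We have $H_j=z/(z-b)$ for $j\ge j_0$. The finitely many other $H_j$ are rational and tend to $1$ at infinity.

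Suppose instead that $f_j/j\to0$. For every $b>0$ there is $j_0$ with $f_j\le b(j+j_0)$ for all $j$. Termwise comparison with (2) shows that the series converges uniformly on $\operatorname{Re}z\ge2b$, with $|R_j(z)|\le j+j_0$. Thus $R_j$ is analytic on $\operatorname{Re}z>0$, and $\lambda$ exists because $\rho(0+)=\infty$. Taking $b=\lambda/8$ gives $|H_j|\le|1+R_{j+1}|\le j+j_0+2$ on $\operatorname{Re}z\ge\lambda/4$.

In both cases $\rho=H_1/z$, so any large $\Lambda$ will do. ∎

### 2.2. The response to one attachment

An attachment to a vertex of degree $j$ is one birth. It also creates a leaf and replaces degree $j$ by degree $j+1$. Its effect on the mean birth measure of the whole population therefore has transform

$$1+\frac{R_1+R_{j+1}-R_j}{1-\rho}=\frac{H_j}{1-\rho}.\tag{3}$$

We shall estimate the difference between the effects of the two attachments that we can see,

$$\Theta=\frac{H_2-H_1}{1-\rho}.$$

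**Lemma 2.** *There are numbers $\theta_\ell$ such that, for every $L$,*

$$\Theta(z)=\sum_{\ell=1}^L\theta_\ell z^{-\ell}+O(|z|^{-L-1})\qquad\text{on }\mathcal D.$$

*There are polynomials $\Pi_\ell$, not depending on $f$, for which*

$$\theta_\ell=f_3f_4\cdots f_{\ell+2}+\Pi_\ell(f_2,\dots,f_{\ell+1}).\tag{4}$$

*Proof.* By the recursion and Lemma 1, cutting the series for $R_j$ after the term of index $m$ leaves an error $O(|z|^{-(m-j+2)})$ on $\mathcal D$. We may therefore expand term by term.

The term of index $m$ in $H_2$ is $zf_3\cdots f_m/\prod_{i=2}^m(z+f_i)$, which starts with $f_3\cdots f_mz^{-(m-2)}$. So the coefficient of $z^{-\ell}$ in $H_2$ has the form (4). The coefficients up to order $\ell$ in $H_1$ and in $1/(1-\rho)$ are polynomials in $f_2,\dots,f_{\ell+1}$. All three functions have constant term $1$, and the claim follows. ∎

For example, $\theta_1=f_3-2f_2+1$. This is the difference between the changes in total preference caused by the two attachments.

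### 2.3. Growth of the tree

Let $U(t)$ be the degree of the root in $\Upsilon(t)$, and let

$$p_j=\frac{\lambda}{\lambda+f_j}\prod_{i<j}\frac{f_i}{\lambda+f_i}.$$

We use the following case of Theorem 5.4 of [9], together with the $x\log x$ criterion given there for positivity of the limit.

**Proposition 3.** *Suppose that $\rho(x)<\infty$ for some $x<\lambda$ and that $\int_0^\infty e^{-\lambda t}\,dU(t)$ is square integrable. There is a random variable $W\in(0,\infty)$ such that*

$$e^{-\lambda t}\sum_{x\in\Upsilon(t)}\Phi(\deg x)\to W\sum_j\Phi(j)p_j\quad\text{almost surely}$$

*for every $\Phi\ge0$ with $\mathbb E\sup_te^{-\lambda' t}\Phi(U(t))<\infty$ for some $\lambda'<\lambda$.*

**Lemma 4.** *Under (A), almost surely, $N_j(n)/n\to p_j$ for every $j$, the sum $\sum_jf_jw_j^4N_j(n)$ is $O(n)$, and $\lambda\sum_{m<n}S_m^{-1}-\log n$ has a finite limit.*

*Proof.* We have $f_j\le b(j+j_0)$ for some $b<\lambda$, with $b=\lambda/8$ in the first case of (A). Thus $U$ is dominated by a birth process $U^+$ with rates $b(j+j_0)$. The martingale $e^{-bt}(U^+(t)+j_0)$ is bounded in every $L^p$. By Doob's inequality, Proposition 3 applies to bounded $\Phi$, and in the first case also to $\Phi(j)=j^5$. In the second case $\sum_jf_jN_j(n)=O(n)$ because the degrees sum to $2n-1$. This proves the first two claims.

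The tree reaches size $n$ at time $\tau_n=\sum_{m<n}e_m/S_m$, where the $e_m$ are independent standard exponentials, independent of the jump chain. We have $ne^{-\lambda\tau_n}\to W$. Since $S_m\ge N_1(m)$ grows linearly, $\sum_m(e_m-1)/S_m$ converges. The last claim follows. ∎

## 3. Consistency and rate of the path estimator

Let $D_m$ be the degree, at time $m$, of the vertex chosen by vertex $m+1$. Lemma 4 of [6] states that $N_{>j}(n)=\#\{m<n:D_m=j\}$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Lemma 5.** *The three sequences $(\hat r_2(m))_{m\le n}$, $(N_1(m),N_2(m))_{m\le n}$ and $(D_m\wedge3)_{m<n}$ determine one another.*

*Proof.* According as $D_m\wedge3$ is $1$, $2$ or $3$, the pair $(N_1,N_2)$ moves by $(0,1)$, $(1,-1)$ or $(1,0)$. Together with $m$, this pair determines $\hat r_2(m)$. Conversely, $\hat r_2$ vanishes until the first attachment to degree two, and all earlier attachments are to leaves. Afterwards $\hat r_2$ decreases, increases or stays constant in the three respective cases. ∎

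### 3.1. Construction of the estimator

We first need a clock. Each leaf gives birth at rate one, so the Nelson–Aalen sum [1] over attachments to leaves measures continuous time. We split these attachments in two with independent fair coins $B_m\in\{0,1\}$, and define

$$\alpha_m=\frac{2B_m1_{\{D_m=1\}}}{N_1(m)},\qquad\beta_m=\frac{2(1-B_m)1_{\{D_m=1\}}}{N_1(m)},\qquad\gamma_m=\frac{1_{\{D_m=2\}}}{N_2(m)}.$$

Let $\mathcal F_m$ be generated by the tree up to time $m$ and by $B_1,\dots,B_{m-1}$. Then

$$\mathbb E[\alpha_m\mid\mathcal F_m]=\mathbb E[\beta_m\mid\mathcal F_m]=\frac1{S_m},\qquad\mathbb E[\gamma_m\mid\mathcal F_m]=\frac{f_21_{\{N_2(m)>0\}}}{S_m}.\tag{5}$$

The clock is $C_n=\sum_{m<n}\alpha_m$. Set

$$\hat\lambda=\frac{\log n}{C_n},\qquad\hat f_2=\frac1{C_n}\sum_{m<n}\gamma_m.$$

By Lemma 4 the conditional variances of $\alpha_m$ and $\gamma_m$ are almost surely summable. Martingale convergence and (5) then give, almost surely,

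$$\lambda C_n=\log n+O(1),\qquad|\hat\lambda-\lambda|+|\hat f_2-f_2|=O(1/\log n).\tag{6}$$

When $N_2(m)>0$, the variable $\eta_m=\gamma_m/f_2-\beta_m$ is conditionally centred. It records the chance element in the choice between degrees one and two, and it vanishes whenever the clock moves. We correlate it with the growth of the tree in clock time, as one does with an instrumental variable in system identification [8]. Before that, we filter the growth to remove its exponential trend and any oscillations larger than the noise.

Fix $k\ge3$ and $\varepsilon\in(0,1/2)$. Put $\delta=\varepsilon/(2k)$ and choose an integer $L\ge4k+2/\delta$. Let $T$ be the largest power of two with $3T<C_n$, and let $\Omega=T^\delta$.

For $1\le\ell\le k-2$, let $P$ be the real polynomial of degree less than $L$ with

$$\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}s^{L-m}P(s)e^{2s^2}\,ds=1_{\{m=\ell\}},\qquad m=1,\dots,L.\tag{7}$$

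The matrix of this system is real. After reordering and multiplying rows and columns by powers of $\mathrm i$, it is a Gaussian moment matrix, so it is invertible. Define

$$\chi(z)=\exp\bigl(-T^2e^{z^2/\Omega}\bigr),\qquad\hat K(z)=\chi(z)\,(z/\Omega)^{L-1}P(z/\Omega)\,e^{z^2/\Omega^2},$$

and, with $g$ the $N(0,2)$ density, the real kernels

$$K(x)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}e^{-zx}\hat K(z)\,dz,\qquad G(x)=\Omega g'(\Omega x).$$

The factor $\chi$ is the filter. It is extremely small on any fixed disc and close to one at frequencies of order $\Omega$. Now put

$$X(v)=\sum_{m:\,C_m\le3T}K(C_m-v),\qquad Y(v)=\sum_{m:\,C_m\le3T}G(C_m-v)\Bigl(\frac{\gamma_m}{\hat f_2}-\beta_m\Bigr),$$

$$\hat\theta_\ell=\frac{\Omega^{\ell-1}}T\sum_{v=T+1}^{2T}X(v)Y(v).\tag{8}$$

Only indices $m<n$ occur in these sums. We solve (4) successively by

$$\hat f_{\ell+2}=\frac{\hat\theta_\ell-\Pi_\ell(\hat f_2,\dots,\hat f_{\ell+1})}{\hat f_3\cdots\hat f_{\ell+1}},\qquad\ell=1,\dots,k-2,$$

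where an empty product is $1$. Finally, $\tilde r_k(n)$ is the smallest median of $\hat f_k/\hat\lambda$ over the coins, with the data held fixed. Undefined values are replaced by $0$. For $k=1,2$ we use the same definition with $\hat f_1=1$.

By Lemma 5, $\tilde r_k(n)$ is a nonrandomized function of $(\hat r_2(m))_{m\le n}$. Its construction depends only on $k$ and $\varepsilon$.

**Theorem 6.** *Let $k\ge1$ and $0<\varepsilon<1/2$. For every $f$ satisfying (A), almost surely,*

$$|\tilde r_k(n)-r_k|\le(\log n)^{-1/2+\varepsilon}\qquad\text{for all large }n.$$

*In particular, two functions satisfying (A) give mutually singular laws to the path of $\hat r_2$ unless they are proportional.*

### 3.2. Proof of Theorem 6

Fix $\ell$. Until the last step, $T$ is a large deterministic power of two, $v$ is an integer in $(T,2T]$, and $x_m=C_m-v$. Implied constants may depend on $f$, $k$, $\varepsilon$, $L$ and the integer $M$ introduced below. They do not depend on $T$, $v$, $m$ or the degree $j$.

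Define the real functions

$$\phi_j(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\Lambda}e^{-zx}\frac{\hat K(z)R_j(z)}{1-\rho(z)}\,dz,\qquad u_j(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\Lambda}e^{-zx}\frac{\hat K(z)H_j(z)}{1-\rho(z)}\,dz,$$

and let $\psi(x)=\min(e^{-\lambda x/4},e^{-\Lambda x})$.

**Lemma 7.** *For large $T$ the following hold.*

*(i) On the strip $|\operatorname{Re}z|\le\Lambda$ we have $|\chi|\le2$. In this strip, $|\chi-1|\le\Omega^{-L}$ if $|\operatorname{Im}z|\ge\Omega^{3/4}$, and $|\chi|\le e^{-T^2/2}$ if $|z|\le\Lambda$.*

*(ii) $|K(x)|\lesssim\Omega e^{-\Lambda|x|}$ and $|G(x)|+|G'(x)|/\Omega\lesssim\Omega e^{-2\Lambda|x|}$.*

*(iii) $\phi_j'=-f_ju_j$ and $u_j=K+\phi_1+\phi_{j+1}-\phi_j$.*

*(iv) The quantity $|\phi_j(x)|/f_j+|u_j(x)|+|u_j'(x)|/\Omega$ is $O(\Omega w_je^{-\Lambda x})$ for all $x$, and $O(\Omega w_j\psi(x))$ for $x\ge-2T$.*

*Proof.* Write $y=\operatorname{Im}z$. If $|y|\le\Omega^{3/4}$, then $|\operatorname{Im}(z^2/\Omega)|\le2\Lambda\Omega^{-1/4}<1$. So $e^{z^2/\Omega}$ has positive real part and $|\chi|\le1$. If $|y|\ge\Omega^{3/4}$, then $|T^2e^{z^2/\Omega}|\le2T^2e^{-\sqrt\Omega}$, which decays faster than any power of $T$. If $|z|\le\Lambda$, then $\operatorname{Re}e^{z^2/\Omega}\ge1/2$. This proves (i).

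It follows that $|\hat K(z)|\lesssim e^{-y^2/(2\Omega^2)}$ on the strip. Moving the contour for $K$ to $\operatorname{Re}z=\pm\Lambda$ gives its bound in (ii). The bound for $G$ follows from Gaussian decay. Part (iii) follows from (1) and (3), and the first bound in (iv) follows from Lemma 1.

For $-2T\le x\le0$, move the contour to the boundary of $\mathcal D$. This consists of two half-lines with real part $\lambda/4$ and an arc of the circle $|z|=\Lambda$. The half-lines contribute $O(\Omega w_je^{-\lambda x/4})$. By (i), the arc contributes $O(w_je^{2\Lambda T-T^2/2})$, which is smaller. ∎

We next localize. For an integer $M$, let $E_m\in\mathcal F_m$ be the event

$$N_1(m)\wedge N_2(m)\ge m/M,\qquad\sum_jf_jw_j^4N_j(m)\le Mm,\qquad|\lambda C_m-\log m|\le M,$$

and let $E=\bigcap_{m\ge M}E_m$. By Lemma 4 and (6), almost surely $E$ occurs for some $M$. On $E_m$ the quantities $\alpha_m,\beta_m,\gamma_m,S_m^{-1}$ are $O(1/m)$, and

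$$e^{\lambda x_m}\asymp me^{-\lambda v},\qquad e^{-\Lambda|x_m|}\lesssim\min\bigl(me^{-\lambda v},e^{\lambda v}/m\bigr)^3.\tag{9}$$

If a function $F$ satisfies $|F|+|F'|\le\Gamma e^{-\Lambda|x|}$, then on $E$

$$\sum_{m\ge M}F(x_m)\alpha_m=\int_{\mathbb R}F(x)\,dx+O(\Gamma e^{-\lambda v}).\tag{10}$$

Indeed, $x_{m+1}-x_m=\alpha_m$, so the left side is a Riemann sum. Its error is $O(\Gamma\sum_mm^{-2}e^{-\Lambda|x_m|})$, which is bounded using (9). The omitted integral over $(-\infty,x_M)$ is $O(\Gamma e^{-\Lambda v})$.

Put

$$\xi_m=u_{D_m}(x_m)-\alpha_m\sum_jf_jN_j(m)u_j(x_m).$$

By (5), each of the following is a sum of martingale differences:

$$\bar X(v)=\sum_{m\ge M}1_{E_m}\xi_m,\qquad\bar Y(v)=\sum_{m\ge M}1_{E_m}G(x_m)\eta_m,\qquad\bar Z(v)=\sum_{m\ge M}1_{E_m}G(x_m)(\gamma_m-f_2\alpha_m).$$

We also write $Y=Y^0+(1/\hat f_2-1/f_2)Z$, where

$$Y^0(v)=\sum_{m:\,C_m\le3T}G(x_m)\eta_m,\qquad Z(v)=\sum_{m:\,C_m\le3T}G(x_m)\gamma_m.$$

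**Lemma 8.** *On $E$,*

$$|X(v)-\bar X(v)|\lesssim\Omega^2e^{\lambda v/4},\qquad|Y^0(v)-\bar Y(v)|+|Z(v)-\bar Z(v)|\lesssim\Omega^2e^{-\lambda v}.$$

*Proof.* We first change the range of summation in $X$, $Y^0$ and $Z$ to $m\ge M$. For $m<M$ we have $C_m\le2M$, while $C_m>3T$ forces $m\gtrsim e^{3\lambda T}$. By Lemma 7(ii) and (9), the change is $O(\Omega)$ for $X$ and $O(\Omega e^{-\lambda v})$ for the other two sums. This settles $Y^0$. It also settles $Z$, by (10) with $F=G$, because $\int G=0$.

For $X$, consider $V_m=\sum_jN_j(m)\phi_j(x_m)$. Updating first the tree and then the clock, we obtain from Lemma 7(iii)

$$V_{m+1}-V_m=u_{D_m}(x_m)-K(x_m)+\sum_jN_j(m+1)\bigl[\phi_j(x_m+\alpha_m)-\phi_j(x_m)\bigr].$$

The last sum vanishes unless $D_m=1$, in which case $N_j(m+1)=N_j(m)+1_{\{j=2\}}$. Since $x_m\ge-2T$, Taylor's formula and Lemma 7(iii)–(iv) show that this sum equals

$$-\alpha_m\sum_jf_jN_j(m)u_j(x_m)+O\bigl(\Omega^2\psi(x_m)/m\bigr).$$

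By (9), $\psi(x_m)\lesssim e^{\lambda v/4}m^{-1/4}$. Therefore

$$K(x_m)=\xi_m-(V_{m+1}-V_m)+O\bigl(\Omega^2e^{\lambda v/4}m^{-5/4}\bigr).$$

Sum over $m\ge M$. The initial term is $V_M=O(\Omega e^{\lambda v/4})$, and $|V_m|\lesssim\Omega me^{-\Lambda x_m}\to0$ as $m\to\infty$. ∎

From now on let $F=G\,(u_2-u_1)$. Lemma 7 gives $|F|+|F'|/\Omega\lesssim\Omega^2e^{-\Lambda|x|}$.

**Lemma 9.** *Almost surely, as $T\to\infty$ through powers of two,*

$$\frac1T\sum_vX(v)Y^0(v)=\int F+O\Bigl(\frac{\Omega^2\log T}{\sqrt T}\Bigr),\qquad\frac1T\sum_vX(v)Z(v)=O(\Omega^2\log T).$$

*Proof.* The coins ensure that $\alpha_m\eta_m=0$. Hence, on $E_m$,

$$\mathbb E[\xi_m\eta_m\mid\mathcal F_m]=\frac{u_2(x_m)-u_1(x_m)}{S_m}.$$

The predictable covariation of $\bar X(v)$ and $\bar Y(v)$ is thus

$$A(v)=\sum_{m\ge M}1_{E_m}\frac{F(x_m)}{S_m}.$$

Replacing $1/S_m$ by $\alpha_m$ changes $A(v)$ by a martingale sum. By (9), its $L^2$ norm is $O(\Omega^2e^{-\lambda v/2})$. Together with (10), this gives

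$$\Bigl\|1_E\Bigl(A(v)-\int F\Bigr)\Bigr\|_2\lesssim\Omega^3e^{-\lambda v/2}.\tag{11}$$

For $i\ge0$, let $\bar X_i(v),\bar Y_i(v),\bar Z_i(v),A_i(v)$ be the contributions of the indices $e^{\lambda i}\le m<e^{\lambda(i+1)}$. For these indices $x_m=i-v+O(1)$ on $E_m$. Lemma 7(iv) and the definition of $E_m$ give

$$1_{E_m}\mathbb E[\xi_m^4\mid\mathcal F_m]\lesssim\Omega^4\psi(i-v)^4.$$

The inequalities of Burkholder and Minkowski give $\|\sum d_m\|_4^2\lesssim\sum\|d_m\|_4^2$ for martingale differences $d_m$. Since $\psi(x)\le e^{-\lambda x/2-\lambda|x|/4}$, we obtain, with $\omega_{iv}=e^{-\lambda|i-v|/4}$,

$$\|\bar X_i(v)\|_4\lesssim\Omega e^{\lambda v/2}\omega_{iv},\qquad\|\bar Y_i(v)\|_4+\|\bar Z_i(v)\|_4\lesssim\Omega e^{-\lambda v/2}\omega_{iv},\qquad|A_i(v)|\lesssim\Omega^2\omega_{iv}.\tag{12}$$

Now $\sum_v(\bar X\bar Y-A)(v)=\sum_i\zeta_i$, where

$$\zeta_i=\sum_v\Bigl(\bar X_i\sum_{i'<i}\bar Y_{i'}+\bar Y_i\sum_{i'<i}\bar X_{i'}+\bar X_i\bar Y_i-A_i\Bigr)(v).$$

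The $\zeta_i$ are martingale differences for the filtration sampled at the ends of the blocks. By (12) and Hölder's inequality, $\|\zeta_i\|_2\lesssim\Omega^2\sum_v\omega_{iv}$. Orthogonality yields

$$\Bigl\|\sum_v(\bar X\bar Y-A)(v)\Bigr\|_2\lesssim\Omega^2\sqrt T.$$

Also $\|\bar X(v)\bar Z(v)\|_2\lesssim\Omega^2$ by (12). By Lemma 8 and (12), removing the bars changes each product, on $E$, by $O(\Omega^4e^{-\lambda T/4})$ in $L^2$. Combining these bounds with (11), we find

$$\Bigl\|1_E\Bigl(\frac1T\sum_vXY^0-\int F\Bigr)\Bigr\|_2\lesssim\frac{\Omega^2}{\sqrt T},\qquad\Bigl\|\frac{1_E}T\sum_vXZ\Bigr\|_2\lesssim\Omega^2.$$

The sum of $(\log T)^{-2}$ over $T=2,4,8,\dots$ is finite. Chebyshev's inequality and the Borel–Cantelli lemma prove the claims on $E$. Take the union over $M$. ∎

**Lemma 10.** $\Omega^{\ell-1}\int F=\theta_\ell+O(T^{-1/2})$.

*Proof.* We have $\int e^{-zx}G(x)\,dx=(z/\Omega)e^{z^2/\Omega^2}$. With $h(s)=s^LP(s)e^{2s^2}$, Fubini's theorem gives

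$$\int F=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\Lambda}\chi(z)h(z/\Omega)\Theta(z)\,dz.$$

On this line $\Theta$ is bounded and $|h(z/\Omega)|\lesssim|z/\Omega|^Le^{-y^2/\Omega^2}$, where $y=\operatorname{Im}z$. Splitting at $|y|=\Omega^{3/4}$ and using Lemma 7(i), we may replace $\chi$ by $1$ at a cost $O(\Omega^{1-L/4})$. By Lemma 2, we may then replace $\Theta$ by $\sum_{m\le L}\theta_mz^{-m}$ at a cost $O(\Omega^{1-L})$.

The resulting integrand is entire. Moving to the imaginary axis and applying (7) gives $\Omega^{1-\ell}\theta_\ell$. Finally, $\Omega^{\ell-L/4}\le T^{-1/2}$ by the choice of $L$. ∎

We can now finish the proof. Let $T$ again be the value chosen from the data, so that $T\asymp\log n$ by (6). Equations (6) and (8) and Lemmas 9 and 10 give, almost surely,

$$\hat\theta_\ell-\theta_\ell=O\bigl(\Omega^{\ell+1}T^{-1/2}\log T\bigr)=O\bigl((\log n)^{-1/2+\varepsilon/2}\bigr),\qquad\ell\le k-2.$$

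Since all $f_j$ are positive, the map from $(\lambda,f_2,\theta_1,\dots,\theta_{k-2})$ to $r_k$ is smooth near the true value. So $\hat f_k/\hat\lambda$ has the same rate. For $k\le2$ this follows directly from (6).

By Fubini's theorem, for almost every evolution of the tree, the probability over the coins that $|\hat f_k/\hat\lambda-r_k|\le(\log n)^{-1/2+\varepsilon}$ tends to one. Once this probability exceeds $1/2$, the median satisfies the same inequality. ∎

## 4. Optimality of the exponent

The logarithmic rate is forced by the censoring. In the family below, each doubling of the tree adds only a bounded amount of information on the censored degrees.

**Theorem 11.** *For every $d\ge2$ there are an interval $I$ of positive length and a family $(f^b)_{b\in I}$ of nondecreasing, eventually affine attachment functions with the following property. Let $k>d$, and let $\check r(n)$ be any estimators based on $(N_1(m),\dots,N_d(m))_{m\le n}$. Then the set of $b\in I$ for which*

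$$\sqrt{\log n}\,\bigl(\check r(n)-r_k^b\bigr)\to0\quad\text{in }\mathbb P_b\text{-probability}$$

*has Lebesgue measure zero.*

*Proof.* Let $\sigma>0$ be small, depending on $d$. Put

$$c=1-\sigma,\qquad q_i=\Bigl(\frac c{1+c}\Bigr)^i,\qquad\kappa=c+\frac\sigma{q_d},\qquad I=[\sigma/2,\sigma].$$

Then $1<\kappa<2$. Define

$$f_j^b=\begin{cases}c,&j\le d,\\ \kappa+b(j-d-1-\kappa),&j>d.\end{cases}$$

This function is nondecreasing, because $f^b_{d+1}=\kappa(1-b)>c$. By (2), $R_{d+1}(1)=\kappa$. Since $\sum_{i=1}^dq_i=c(1-q_d)$, we get $\rho(1)=c(1-q_d)+\kappa q_d=1$. Hence $\lambda=1$, and $r_k^b=f_k^b$ is an affine function of $b$ with nonzero slope $k-d-1-\kappa$.

*The observed chain.* At time $m$, let $y_i=N_{>i}(m)/m-q_i$, so that $y_0=0$, and write $y=(y_1,\dots,y_d)$. The identity $\sum_{i\ge1}N_{>i}(m)=m-1$ gives

$$s_b:=\frac{S_m}m=1+(\kappa-c)y_d-b\Bigl(y_1+\dots+y_d+\kappa y_d+\frac1m\Bigr).\tag{13}$$

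This quantity is bounded, and it is at least $c$. The observations form a time-inhomogeneous Markov chain, in which $D_m\wedge(d+1)$ has probabilities

$$\pi_i^b=\frac{q_i+c(y_{i-1}-y_i)}{s_b}\quad(i\le d),\qquad\pi_{d+1}^b=1-\sum_{i\le d}\pi_i^b.$$

For $i\le d$ we therefore have

$$\pi_i^b-q_i=c(y_{i-1}-y_i)+O\bigl(\sigma(|y|+1/m)\bigr),$$

with a constant depending only on $d$. The quadratic form

$$\sum_{i\le d}y_i(y_i-y_{i-1})=\frac12y_d^2+\frac12\sum_{i\le d}(y_i-y_{i-1})^2$$

is positive definite. So for small $\sigma$, which we now fix, $\sum_{i\le d}y_i(\pi_i^b-q_i)$ is at most a constant times $1/m$. The vector $my$ has increments $(1_{\{D_m=i\}}-q_i)_{i\le d}$. Consequently $\mathbb E_b|my|^2$ increases by at most a constant at each step, and

$$\mathbb E_b|y|^2\lesssim1/m\qquad\text{uniformly in }b\in I.\tag{14}$$

*The information bound.* We claim that for $b,b'\in I$ and each outcome $i$ of positive probability,

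$$|\pi_i^b/\pi_i^{b'}-1|\lesssim|b-b'|\,(|y|+1/m).\tag{15}$$

For $i\le d$ the ratio is $s_{b'}/s_b$, and (13) applies. The case $i=d+1$ follows by subtraction when $y_d\ge-q_d/2$, because $\pi_{d+1}^{b'}$ is then bounded away from zero. When $y_d<-q_d/2$, the norm $|y|$ is bounded away from zero. It then suffices to note that $f_j^b/f_j^{b'}=1+O(|b-b'|)$ uniformly in $j$, since $b'\ge\sigma/2$.

Let $Q_{b,n}$ be the law of the observations up to time $n$. We use the chain rule for Kullback–Leibler divergence and bound each conditional divergence by the $\chi^2$ divergence. By (14) and (15),

$$\operatorname{KL}(Q_{b,n}\,\|\,Q_{b',n})\lesssim(b-b')^2\log n.\tag{16}$$

*Conclusion.* The rest is a version of the classical argument that superefficiency is confined to a null set, see [4]. By (16) and Pinsker's inequality there is $t>0$ such that, with $t_n=t/\sqrt{\log n}$, the laws $Q_{b,n}$ and $Q_{b+t_n,n}$ are within $1/2$ in total variation whenever $b,b+t_n\in I$. Hence the error probabilities

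$$e_n(b)=\mathbb P_b\bigl(|\check r(n)-r_k^b|>|k-d-1-\kappa|\,t_n/3\bigr)$$

satisfy $e_n(b)+e_n(b+t_n)\ge1/2$.

Suppose that $e_n\to0$ on a set of positive measure. By Egorov's theorem the convergence is uniform on a subset $I'$ of positive measure. By Steinhaus's theorem, $I'$ contains two points at distance $t_n$ for all large $n$. This is a contradiction. ∎

### Do the leaves alone suffice?

Theorems 6 and 11 identify the exponent of the rate under (A), but leave a gap of a factor $(\log n)^\varepsilon$. They also leave open whether the path of $\hat r_1$, which records only the number of leaves, determines $f$. Our proof compares two kinds of attachment for which the numbers of available vertices are both observed. The leaves supply only one kind, so that case needs a different argument.
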